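# Tight Limits of Polynomial-Time Fitting for Expressive Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathcal{ALC}$ and its extensions up to $\mathcal{ALCQI}(f)$, a concept that fits given examples can be computed in polynomial time if it is represented as a DAG. Such concepts tend to be large and to overfit, whereas bounded fitting finds small concepts at the price of calling a SAT solver. We show that, in the worst case, there is no middle ground. On a database with $\nu$ bisimulation classes, a fitting DAG with $6\nu$ nodes is easy to find, but approximating the smallest one within a factor $\nu^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$. This holds for two examples and a signature of three symbols. Moreover, a polynomial-time Occam algorithm, in the sense of description length, exists if and only if P = NP. We also determine what efficient PAC learning of $\mathcal{ALCQI}$ amounts to. It is equivalent to NP = RP if hypotheses are written out, and to the learnability of Boolean circuits if they are DAGs.

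## 1 Introduction

A description logic (DL) concept *fits* positive examples $P$ and negative examples $N$ in a database $I$ if it holds at all individuals in $P$ and at none in $N$. A concept learner should find a small such concept, since small concepts can be read by users and generalize to unseen examples [Blumer et al., 1987]. *Bounded fitting* does so by asking a SAT solver for fitting concepts of size $1,2,3,\dots$ [ten Cate et al., 2023; Funk et al., 2025].

Funk, Jung, and Voellmer [2026] extended bounded fitting to $\mathcal{ALCQI}(f)$, which adds number restrictions, inverse roles, and feature comparisons to $\mathcal{ALC}$. They also showed that fitting alone needs no SAT solver: an algorithm based on bisimulations computes a fitting concept, represented as a DAG, in polynomial time. The two methods are far apart. On their Hepatitis benchmark, the polynomial-time algorithm returns concepts of average size above 50,000 and F1-score 0.53, while bounded fitting returns concepts of size 5 and F1-score 0.81.

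One would like an algorithm that runs in polynomial time and returns *reasonably* small concepts. Finding a concept of exactly minimal size is NP-hard, but generalization requires much less than minimality. Efficient learning of these DLs has been excluded only under cryptographic assumptions, by an argument inherited from propositional logic [Kearns and Valiant, 1994]. That argument says nothing about the basic task of explaining the difference between two individuals.

Our main result is that the bisimulation approach is essentially optimal among polynomial-time algorithms. Let $\nu$ be the number of bisimulation classes of the database. A DAG with $6\nu$ nodes suffices to memorize any realizable labeling. We prove that it is NP-hard to approximate the size of the smallest fitting DAG within $\nu^{1-\varepsilon}$, even for one positive and one negative example. For many examples, hardness persists when a small $\mathcal{EL}$ concept is promised to fit, the algorithm may answer in $\mathcal{ALCQI}(f)$, and it only has to be slightly better than guessing. It follows that polynomial-time Occam algorithms, in the sense of description length, exist if and only if P = NP. We also give two algorithms that delimit the result for two examples. One of them shows that number restrictions can make small concepts *easier* to find.

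We then turn to probably approximately correct (PAC) learning, where hypotheses need not be small. Here the answer depends on how they are represented. For $\mathcal{ALCQI}$ we obtain the following picture.

| Polynomial-time algorithm | exists if and only if |
|---|---|
| returning a small fitting DAG | P = NP |
| PAC learning, hypotheses written out | NP = RP |
| PAC learning, hypotheses as DAGs | Boolean circuits are efficiently PAC learnable |

Proofs that are not given in the main text are given in full in the appendix.

**Related Work.** Exact minimization is NP-hard for two examples in Hennessy–Milner logic, with or without sharing [Martens and Groote, 2023], in $\mathcal{ALC}$ and its fragments [Funk et al., 2025], and in $\mathcal{ALCQI}(f)$ with unary numbers [Funk et al., 2026]. These works do not establish hardness of approximation. Distinguishing formulas can have exponential size [Figueira and Gorín, 2010], but have DAGs of quasilinear size [Wißmann et al., 2022].

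Efficient PAC learning is known to imply NP = RP for DLs such as $\mathcal{EL}$, in which already the fitting problem is NP-hard [ten Cate et al., 2024; Funk et al., 2025]. For propositional fragments, ten Cate [2026] classifies the existence of Occam algorithms under cryptographic assumptions. Hirahara [2022] and Cavalar et al. [2026] prove worst-case hardness of learning programs and monotone circuits. These propositional results need many examples and variables.

Our use of graph products follows Alekhnovich et al. [2008] and Chalermsook et al. [2014], who treat DNFs and automata. Our gates are the gadgets of Cai et al. [1992], and gadgets of this kind were used to simulate circuits by Grohe [1999]. The new difficulty is to prove size lower bounds against hypotheses that may count, follow roles backwards, and contain arbitrary Boolean circuits.

## 2 Background

We use the setting of [Funk et al., 2026]. The concepts of $\mathcal{ALCQI}(f)$ are given by
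$$C,D::=\top\mid A\mid\neg C\mid C\sqcap D\mid(\bowtie c\ R.C)\mid(f\bowtie v).$$
Here $A$ is a concept name, ${\bowtie}\in\{\le,\ge\}$, $c\in\mathbb N$, $R$ is a role name $r$ or an inverse $r^-$, and $v$ belongs to the ordered domain of the feature $f$. We write $\exists R.C$ for $(\ge1\ R.C)$ and $\forall R.C$ for $(\le0\ R.\neg C)$, and define $\sqcup$ as usual.

The logic $\mathcal{ALC}$ has only the restrictions $\exists r$ and $\forall r$, and no features. An *expressive DL* is one of the eight logics that extend $\mathcal{ALC}$ by any selection of number restrictions ($\mathcal Q$), inverse roles ($\mathcal I$), and features ($f$). The logic $\mathcal{EL}$ has only $\top$, concept names, $\sqcap$, and $\exists r$. The logic $\mathcal{ELI}$ also has $\exists r^-$.

A database $I$ consists of finitely many facts $A(a)$, $r(a,b)$, and $f(a,v)$, with at most one value per individual and feature. Its individuals form the set $\mathrm{adom}(I)$. The extension $C^I$ is defined under the closed world assumption. In particular, $(\bowtie c\ R.C)$ holds at $a$ if the number of $R$-successors of $a$ in $C^I$ is $\bowtie c$, and $(f\bowtie v)$ holds at $a$ if $a$ has an $f$-value $v'\bowtie v$.

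A concept *splits* a set if it holds at some but not all of its elements. We write $\nu=\nu(I)$ for the number of *bisimulation classes* of $I$, that is, the classes of individuals that satisfy the same $\mathcal{ALCQI}(f)$ concepts. Throughout, $m=|P|+|N|$. The *accuracy* of a concept is the fraction of these $m$ examples that it labels correctly.

**Size Measures.** Let $\mathrm{dag}(C)$ be the number of distinct subconcepts of $C$, let $\mathrm{tree}(C)$ be the number of nodes of its syntax tree, and let the *size* $\|C\|$ be its length with numbers in unary. Then $\mathrm{dag}(C)\le\mathrm{tree}(C)\le\|C\|$. The first two measures charge nothing for numbers and feature values, so lower bounds on them hold under every coding.

**Occam Algorithms.** A fitting algorithm for a DL $\mathcal L$ is a *size-Occam algorithm* if there are a polynomial $p$ and $\beta\in[0,1)$ with the following property. Whenever $I$ has signature $\Sigma$ and an $\mathcal L$ concept of size at most $k$ fits, it returns a fitting $\mathcal L$ concept $D$ with $\mathrm{dag}(D)\le p(k,|\Sigma|)\,m^\beta$. This is the description-length notion of Blumer et al. [1987], with a generous measure for the output. Funk et al. [2026] use a variant based on VC-dimension, to which we return in Section 4.

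**PAC Learning.** Following [Funk et al., 2025], an *efficient PAC learner* for $\mathcal L$ receives $\Sigma,k,n,\varepsilon,\delta$ and draws examples $(I,a)$ from an unknown distribution. The databases have signature $\Sigma$ and at most $n$ individuals, and the labels come from an unknown $\mathcal L$ concept of size at most $k$. The learner runs in time polynomial in $|\Sigma|,k,n,1/\varepsilon,1/\delta$. With probability at least $1-\delta$, it returns an $\mathcal L$ concept of error at most $\varepsilon$.

## 3 Approximating the Smallest Fitting Concept

We first record what can be achieved without any search. The following bound comes from counting the steps of standard partition refinement.

**Theorem 1.** *For every expressive DL $\mathcal L$, one can compute in polynomial time an $\mathcal L$ concept $C$ of maximal accuracy with $\mathrm{dag}(C)\le6\nu$.*

*Proof.* We maintain a partition of $\mathrm{adom}(I)$ and a concept $C_B$ defining each block $B$, starting with one block and $\top$. A *test* is an $\mathcal L$ concept of one of three forms: a concept name in $I$, a comparison $(f\bowtie v)$ with $v$ an $f$-value in $I$, or $(\ge c\ R.C_{B'})$ with $B'$ a block and $c\le|\mathrm{adom}(I)|$.

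While some test $T$ splits a block $B$, replace $B$ by the blocks defined by $C_B\sqcap T$ and $C_B\sqcap\neg T$. This happens fewer than $\nu$ times and adds at most four subconcepts each time. At the end, induction on concepts shows that the extension of every $\mathcal L$ concept is a union of blocks. Hence $\neg\bigsqcap_B\neg C_B$, taken over the blocks with more positive than negative examples, has maximal accuracy. It adds at most $2\nu$ subconcepts. ∎

This algorithm ignores the labels until its last step and then memorizes them. Our main theorem says that one cannot do substantially better.

**Theorem 2.** *Let $0<\varepsilon<1/2$. Given an $\{A,r,s\}$-database $I$, examples $P,N$ with $\nu(I)\le5m$, and two individuals $a,b$, it is NP-hard to distinguish the following cases.*

1. *An $\mathcal{EL}$ concept of size at most $m^\varepsilon$ fits $P,N$, and an $\mathcal{ALC}$ concept of size at most $m^\varepsilon$ fits $\{a\},\{b\}$.*
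2. *Every $\mathcal{ALCQI}(f)$ concept $C$ has accuracy at most $\frac12+\mathrm{dag}(C)/m^{1-\varepsilon}$ on $P,N$. If $C$ fits $P,N$ or fits $\{a\},\{b\}$, then $\mathrm{dag}(C)\ge m^{1-\varepsilon}$.*

The reduction is from graph coloring. For every vertex $v$ there is a negative example whose successors represent the neighbors of $v$, and a positive example that has $v$ itself as one more successor. A restriction $\exists r.E$ separates these two only if $E$ holds at $v$ and at none of its neighbors. So each such restriction serves only an independent set, however complicated $E$ is.

Number restrictions would defeat this argument by simply counting successors. We prevent this by repeating successors with multiplicities so chosen that every threshold above 1 serves at most one vertex. Finally, a tree of parity gadgets combines all pairs of examples into the single pair $a,b$. A symmetry of this tree shows that inverse roles do not help.

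**Corollary 1.** *Let $\mathcal L$ be an expressive DL and $\varepsilon>0$. It is NP-hard to approximate the least value of $\mathrm{dag}(C)$ over fitting $\mathcal L$ concepts $C$ within a factor $\nu^{1-\varepsilon}$, even for $\{A,r,s\}$-databases and $|P|=|N|=1$.*

*Proof.* We may assume $\varepsilon<1$. Theorem 2 for $\varepsilon/3$ gives a gap of $m^{1-2\varepsilon/3}$, which exceeds $(5m)^{1-\varepsilon}$ for large $m$. ∎

By Theorem 1, the exponent is optimal. For logics without $\mathcal Q$, one can replace $\nu$ by the number of individuals (Remark 1 in the appendix). This gives the optimal exponent also for the shared distinguishing formulas of Martens and Groote [2023].

**Corollary 2.** *For every expressive DL $\mathcal L$, the following are equivalent.*

1. *P = NP.*
2. *$\mathcal L$ has a polynomial-time size-Occam algorithm.*
3. *There are a polynomial $p$, a number $\beta\in[0,1)$, and a polynomial-time algorithm with the following property. On every input over $\{A,r,s\}$ that is fit by an $\mathcal{EL}$ concept of size at most $k$, it returns an $\mathcal{ALCQI}(f)$ concept $D$ with accuracy at least $\frac12+\frac1{p(k)}$ and $\mathrm{dag}(D)\le p(k)(m+\nu)^\beta$.*

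*Proof.* (1)⇒(2). Numbers can be capped at $|\mathrm{adom}(I)|+1$. Each feature comparison can be replaced by one with a value from $I$, or by $\neg\top$. This increases $\mathrm{dag}$ by at most one. By Theorem 1, a smallest fitting DAG of this form has polynomial size, so it can be found in polynomial time if P = NP.

(2)⇒(3) is immediate.

(3)⇒(1). Let $p$ have degree $d$, and choose $\varepsilon\in(0,1/2)$ with $(2d+1)\varepsilon+\beta<1$. Run the algorithm on an instance from Theorem 2, and put $k=\lceil m^\varepsilon\rceil$. Accept if its output has accuracy at least $\frac12+\frac1{p(k)}$ and at most $p(k)(6m)^\beta$ subconcepts. In Case 1 we accept. In Case 2 acceptance implies $m^{1-\varepsilon}\le p(k)^2(6m)^\beta$, which is false for large $m$. ∎

For the pair $a,b$, our reduction uses databases of large outdegree, and the small concept uses $\forall$. The next theorem explains why.

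**Theorem 3.** *For inputs $I,\{a\},\{b\}$, the following can be done in polynomial time.*

1. *For a fixed signature without features and a fixed bound on the outdegree, compute a fitting $\mathcal{ALCQ}$ concept, if one exists, whose $\mathrm{dag}$ value is within a factor $\mathrm{polylog}\,|\mathrm{adom}(I)|$ of the minimum.*
2. *Given $k$ in unary such that some $\mathcal{ELI}$ concept $C$ with $\mathrm{tree}(C)\le k$ fits, compute a fitting $\mathcal{ALCQI}$ concept $D$ with $\mathrm{tree}(D)\le k+1$.*

Point 1 hashes bisimulation classes, an idea used for graph neural networks by Aamand et al. [2022]. Point 2 combines the link between counting logics and homomorphism counts [Dvořák, 2010; Comer, 2024] with the equivalence test for weighted tree automata [Seidl, 1990]. It contrasts with the NP-hardness of finding a smallest $\mathcal{EL}$ concept for two examples [Funk et al., 2025]: once number restrictions are allowed in the answer, linear algebra replaces the search.

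## 4 Efficient PAC Learning

A PAC learner may return hypotheses that are larger than its examples, so Theorem 2 does not exclude one. We first consider learners that write out their hypotheses as strings.

Earlier reductions for two examples use chains of existential restrictions as their small concepts. By Theorem 3, such reductions cannot produce a superpolynomial gap against hypotheses that count, unless P = NP. Alternating $\exists$ with $\forall$ overcomes this obstacle.

**Theorem 4.** *Given a CNF formula $\varphi$ and $\kappa\ge1$ in unary, one can compute in polynomial time an $\{A,r,s\}$-database of outdegree at most 8 and individuals $a,b$ such that:*

1. *if $\varphi$ is satisfiable, then an $\mathcal{ALC}$ concept of size $O(\kappa|\varphi|)$ fits $\{a\},\{b\}$;*
2. *otherwise, every $\mathcal{ALCQI}(f)$ concept that fits $\{a\},\{b\}$ has at least $2^\kappa$ occurrences of $A$.*

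The database consists of $\kappa$ stages, each with an input pair and an output pair of individuals. Given a concept that separates the input pair, one copy of it suffices to separate the output pair if $\varphi$ is satisfiable. Otherwise, the number of occurrences of $A$ that are needed doubles at each stage. In particular, size-restricted fitting for two examples remains NP-hard when numbers are coded in binary.

**Corollary 3.** *Let $\mathcal L$ be $\mathcal{ALCQI}$ or another expressive DL without features, and let outputs be written as strings.*

1. *$\mathcal L$ has an efficient PAC learner if and only if NP = RP.*
2. *$\mathcal L$ has a fitting algorithm whose running time is polynomial in the input and the size of the smallest fitting concept if and only if P = NP.*

*Both "only if" directions hold even if the output may be any $\mathcal{ALCQI}(f)$ concept with binary numbers.*

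*Proof.* Apply Theorem 4 with $\kappa=|\varphi|$. Run the learner on the uniform distribution over $a$ and $b$, with $\varepsilon=\delta=1/4$ and the size bound from Point 1 of that theorem. Stop it at its time bound, and accept if its output fits. A satisfiable $\varphi$ is accepted with probability at least $3/4$. A sufficiently large unsatisfiable $\varphi$ is never accepted, since the learner has no time to write $2^\kappa$ symbols. Thus NP = RP. The same argument for a fitting algorithm gives P = NP.

Conversely, there are $(|\Sigma|+2)^{O(k)}$ concepts of size at most $k$. It therefore suffices to find one that fits a sample of polynomial size [Blumer et al., 1987], which is possible in randomized polynomial time if NP = RP. If P = NP, then bounded fitting, preceded by the existence test from Theorem 1, meets the time bound in Point 2. ∎

For DAGs the situation is different, because a DAG of polynomial size can read everything about an example that a concept of a given depth can see.

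**Theorem 5.** *Let $\mathcal L$ be an expressive DL without features. Then $\mathcal L$ has an efficient PAC learner with DAG hypotheses if and only if Boolean circuits are efficiently PAC learnable.*

The proof simulates message passing on compressed unravelings, in the spirit of the simulation by recurrent graph neural networks of Rosenbluth and Grohe [2025].

Extending Point 1 of Corollary 3 to DAGs would thus base the hardness of learning circuits on NP ≠ RP, a problem with known barriers [Applebaum et al., 2008]. For Occam algorithms defined by VC-dimension, Corollary 3 excludes polynomial time under P ≠ NP when the output is written out. We do not prove this for DAG outputs.

## 5 Conclusion

Expressive DLs admit polynomial-time fitting, but unless P = NP no polynomial-time algorithm can guarantee substantially more compression than memorizing the bisimulation classes. This remains so if the algorithm may use a richer language than the target and may misclassify almost half of the examples. Any method with the size guarantees of bounded fitting, even greatly weakened, has to solve NP-hard problems.

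Two questions remain open. The first is whether Corollary 2 holds for DAG outputs under the VC-dimension definition of Occam algorithms. The second is whether the algorithms of Theorem 3 are useful in practice, for instance as a source of candidate subconcepts for a SAT solver.

## A Proofs for Section 3

We start with two constructions that both reductions use.

**Weighted Databases.** In a *weighted database* $J$, every role name $t$ assigns a multiplicity $\mu_t(d,d')\in\mathbb N$ to each pair of nodes, and $\mu_{t^-}(d,d')=\mu_t(d',d)$. The concept $(\bowtie c\ R.C)$ holds at $d$ if
$$\sum_{d'\in C^J}\mu_R(d,d')\bowtie c.$$
There are no feature facts. Edges have multiplicity 1 unless stated otherwise, and every node will be incident with an edge.

Let $W$ be the largest multiplicity. The *lift* of $J$ is the ordinary database $I$ with individuals $(d,i)$ for $i\in\mathbb Z_W$. It has the facts $A((d,i))$ for $A(d)\in J$, and the facts $t((d,i),(d',i+j))$ for $0\le j<\mu_t(d,d')$.

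**Lemma 1.** *For every $\mathcal{ALCQI}(f)$ concept $C$, we have $C^I=C^J\times\mathbb Z_W$. In particular, $\nu(I)$ is at most the number of nodes of $J$.*

*Proof.* For every role or inverse role $R$, the individual $(d,i)$ has exactly $\mu_R(d,d')$ $R$-successors in $\{d'\}\times\mathbb Z_W$. The claim follows by induction on $C$. ∎

It thus suffices to construct weighted databases with polynomially bounded multiplicities. An example $d$ then stands for $(d,0)$.

**Gates and Rules.** A *gate* is a pair of nodes $g=\{g^0,g^1\}$. A *rule* $(g,t,e,e')$ consists of a gate $g$, a role name $t$, and two input gates $e,e'$, which may be equal. It adds four fresh nodes $q_{ij}$, for $i,j\in\{0,1\}$, and the following edges:

- $t$-edges from $g^1$ to $q_{00},q_{11}$, and from $g^0$ to $q_{01},q_{10}$;
- $r$-edges from $q_{ij}$ to $e^i$ and to $e'^j$. If these two nodes coincide, there is one edge of multiplicity 2.

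### Proof of Theorem 2

Write $\chi(G)$ for the chromatic number and $\alpha(G)$ for the independence number of a graph $G=(V,E)$. We use the following gap, which Zuckerman [2007, proof of Theorem 1.2] obtains by derandomizing the reduction of Feige and Kilian [1998].

> For every $\delta>0$, it is NP-hard to distinguish graphs with $\chi(G)\le|V|^\delta$ from graphs with $\alpha(G)\le|V|^\delta$.

Put $\delta=\varepsilon/4$ and $K=\lceil8/\varepsilon\rceil$. We may assume that $|V|$ exceeds any given constant. We may also assume that $|V|$ is a power of two. Indeed, giving some vertices one non-adjacent twin each preserves $\chi$ and at most doubles $\alpha$, and this factor is absorbed by starting from $\delta/2$.

Let $H$ be the graph on $U=V^K$ in which $u$ and $v$ are adjacent if $\{u_h,v_h\}\in E$ for some $h\in[K]$. Every projection of an independent set of $H$ is independent in $G$. Hence $\alpha(H)\le\alpha(G)^K$.

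The weighted database $J$ has four parts.

- **Labels.** The elements of $[K]\times V\times\{0,1\}$ are nodes, called labels and enumerated as $\lambda_0,\lambda_1,\dots$. There is an $s$-edge from $\lambda_{i+1}$ to $\lambda_i$ for each $i$, and $A$ holds only at $\lambda_0$.
- **Vertices.** For $u\in U$, a node $x_u$ has $s$-edges to all labels except the labels $(h,u_h,0)$ with $h\in[K]$. For $h\in[K]$ and $z\in V$, a node $y_{h,z}$ has $s$-edges to all labels except $(h,z,1)$.
- **Leaf gates.** Let $L=|U|+K$, and choose pairwise distinct integers $w_v\in[L^2,L^2+L)$ for $v\in U$. For each $v\in U$ put
$$T_v=\{x_u\mid u\text{ adjacent to }v\text{ in }H\}\cup\{y_{h,v_h}\mid h\in[K]\}.$$
There is a gate $g_v$, both of whose nodes have an $r$-edge of multiplicity $w_v$ to every node of $T_v$. In addition, $g_v^1$ has an $r$-edge of multiplicity 1 to $x_v$. Note that $x_v\notin T_v$ and $|T_v|<L$.
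- **Tree.** The gates $g_v$ are the leaves of a complete binary tree of gates. An inner gate $g$ with children $e,e'$ has the rule $(g,r,e,e')$. The root is called $g_*$.

Set $P=\{g_v^1\mid v\in U\}$, $N=\{g_v^0\mid v\in U\}$, $a=g_*^1$, and $b=g_*^0$. Then $m=2|U|$. The number of nodes is at most $9|U|+3K|V|\le5m$. Since $K$ is constant, $J$ and its lift can be computed in polynomial time.

*Claim 1.* An $\mathcal{EL}$ concept $F$ of size $O(\chi(G)^K|V|^2)$ fits $P,N$, and an $\mathcal{ALC}$ concept of size $\|F\|+O(\log m)$ fits $\{a\},\{b\}$.

*Proof of Claim 1.* Let $B_{\lambda_i}=(\exists s.)^{i+1}A$. A node $x_u$ or $y_{h,z}$ satisfies $B_\lambda$ if and only if it has an $s$-edge to $\lambda$. For a tuple $Z=(Z_1,\dots,Z_K)$ of subsets of $V$, let
$$D_Z=\bigsqcap_{h\in[K]}\Bigl(\bigsqcap_{z\in Z_h}B_{(h,z,1)}\sqcap\bigsqcap_{z\notin Z_h}B_{(h,z,0)}\Bigr).$$
This concept has size $O(|V|^2)$. It holds at $x_u$ if and only if $u\in Z_1\times\dots\times Z_K$. It holds at $y_{h,z}$ if and only if $z\notin Z_h$.

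Fix an optimal coloring of $G$. Let $F$ be the conjunction of $\exists r.D_Z$ over all $K$-tuples $Z$ of color classes. For all $v$ and $Z$, either $x_v$ or some $y_{h,v_h}$ satisfies $D_Z$. So $F$ holds at $g_v^1$.

Now let $Z$ be the tuple with $v_h\in Z_h$ for all $h$. No $y_{h,v_h}$ satisfies $D_Z$. Nor does any $x_u$ with $u$ adjacent to $v$, since a color class contains no edge. So $F$ fails at $g_v^0$.

Finally, consider a rule $(g,r,e,e')$ and a concept $C$ that holds at $e^1,e'^1$ and fails at $e^0,e'^0$. Among the four nodes of the rule, only $q_{11}$ satisfies $\forall r.C$. Thus $\exists r.\forall r.C$ holds at $g^1$ and fails at $g^0$. By induction, $(\exists r.\forall r.)^{\log_2|U|}F$ fits $\{a\},\{b\}$. This proves Claim 1.

*Claim 2.* Every concept of the form $(\bowtie c\ r.D)$ splits at most $\alpha(H)$ leaf gates.

*Proof of Claim 2.* The concept $(\le c\ r.D)$ is the complement of $(\ge c+1\ r.D)$, so it suffices to consider $(\ge c\ r.D)$. This concept splits $g_v$ if and only if
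$$x_v\in D^J\quad\text{and}\quad w_v\cdot|T_v\cap D^J|=c-1.$$
For $c=0$ this never happens.

Let $c=1$, and suppose that $g_u$ and $g_v$ are both split. Then $x_u\in D^J$ and $T_v\cap D^J=\emptyset$, so $u$ is not adjacent to $v$. The split gates therefore correspond to an independent set of $H$.

Let $c\ge2$, and suppose again that $g_u$ and $g_v$ are both split. Then $w_un_u=w_vn_v$ for integers $1\le n_u,n_v<L$. Write $w_u=L^2+i$ and $w_v=L^2+j$ with $0\le i,j<L$. We obtain
$$L^2\,|n_u-n_v|=|jn_v-in_u|<L^2.$$
Hence $n_u=n_v$, so $w_u=w_v$ and $u=v$. At most one gate is split. This proves Claim 2.

*Claim 3.* Let $C$ be an $\mathcal{ALCQI}(f)$ concept and $v\in U$. If no subconcept of $C$ of the form $(\bowtie c\ r.D)$ splits $g_v$, then $C$ splits neither $g_v$ nor $g_*$.

*Proof of Claim 3.* Consider the path from $g_v$ to $g_*$ in the tree. Define an involution $\pi$ of the nodes as follows.

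- It swaps $g^0$ and $g^1$ for every gate $g$ on the path.
- In the rule $(g,r,e,e')$ of an inner gate on the path, it flips the first index of $q_{ij}$ if $e$ is on the path, and the second index if $e'$ is.
- It fixes all other nodes.

Flipping one index exchanges $\{q_{00},q_{11}\}$ with $\{q_{01},q_{10}\}$. Hence $\pi$ preserves all edges and their multiplicities, except for the edge from $g_v^1$ to $x_v$. Since $x_v$ is fixed, every node $d$ moved by $\pi$ satisfies
$$\mu_R(\pi d,\pi d')=\mu_R(d,d')\quad\text{for all }d', \tag{1}$$
unless $d\in g_v$ and $R=r$.

We show by induction that every subconcept of $C$ has the same truth value at $d$ and $\pi d$, for all nodes $d$. This is trivial if $d$ is fixed, so let $d$ be moved. No concept name or feature comparison holds at a moved node, and $\top$ and the Boolean cases are immediate. Consider a subconcept $(\bowtie c\ R.D)$. If $d\in g_v$ and $R=r$, the statement is the assumption of the claim. Otherwise, (1) and the induction hypothesis for $D$ show that $d$ and $\pi d$ have the same weighted number of $R$-successors in $D^J$.

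As $\pi$ swaps the two nodes of $g_v$ and those of $g_*$, this proves Claim 3.

We can now finish the proof. If $\chi(G)\le|V|^\delta$, then both concepts of Claim 1 have size
$$O(|U|^{\delta+2/K})=O(m^{\varepsilon/2}),$$
which is at most $m^\varepsilon$ for large $V$. This is Case 1.

If $\alpha(G)\le|V|^\delta$, then $\alpha(H)\le|U|^\delta\le m^\varepsilon/2$. Let $C$ be any concept, and let $X$ be the set of $v$ such that $g_v$ is split by a subconcept $(\bowtie c\ r.D)$ of $C$. By Claim 2,
$$|X|\le\mathrm{dag}(C)\cdot m^\varepsilon/2.$$
By Claim 3, $C$ misclassifies one of $g_v^0,g_v^1$ for every $v\notin X$. Its accuracy is therefore at most $\frac12+|X|/m\le\frac12+\mathrm{dag}(C)/m^{1-\varepsilon}$. If $C$ fits $P,N$ or fits $\{a\},\{b\}$, then Claim 3 gives $|X|=|U|=m/2$, and so $\mathrm{dag}(C)\ge m^{1-\varepsilon}$. This is Case 2. ∎

**Remark 1.** For logics without $\mathcal Q$, only the case $c=1$ of Claim 2 occurs. We can then take all $w_v=1$, so that the database has at most $5m$ individuals. Moreover, $A$ can be replaced by $\neg\exists s.\top$ in Claim 1, and the lower bound counts only subconcepts that are restrictions. The result therefore applies to Hennessy–Milner logic with two actions, with size measured as the number of shared modalities.

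### Proof of Theorem 3

Let $n=|\mathrm{adom}(I)|\ge2$.

*Point 1.* Let $\ell$ bound the outdegree, and put $\lambda=\lceil2\log_2n\rceil$. Write $d\approx_id'$ if $d$ and $d'$ agree on all $\mathcal{ALCQ}$ concepts of role depth at most $i$. Then $d\approx_{i+1}d'$ if and only if they satisfy the same concept names and have, for each role name, the same number of successors in each $\approx_i$-class. A list of concepts *induces* the equivalence relation of agreeing on all its members.

Any list of $q$ concepts can be replaced by a list of at most $\lambda$ concepts that induces the same relation, at the cost of $O(q\lambda)$ new subconcepts. Indeed, the exclusive or of a random sublist separates each inequivalent pair with probability $1/2$. By the method of conditional expectations, we find in polynomial time a sublist whose exclusive or separates at least half of the pairs not yet separated. After $\lambda$ steps no pair remains. Each exclusive or needs $O(q)$ new subconcepts.

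The concept names induce $\approx_0$. Suppose that we have a list of at most $\lambda$ concepts inducing $\approx_i$. A *cube* is a conjunction of at most $2\ell$ members of this list or their negations. Two individuals have at most $2\ell$ successors in total. Every $\approx_i$-class occurring among these successors is therefore separated from the other occurring classes by a cube.

It follows that the concept names, together with the concepts $(\ge c\ t.Q)$ for $c\le\ell$, role names $t$, and cubes $Q$, induce $\approx_{i+1}$. These are $O(\lambda^{2\ell})$ concepts, and we shorten the list as above. Each round thus adds $O(\lambda^{2\ell+1})$ subconcepts.

The relations $\approx_i$ stabilize within $n$ rounds. If $a$ and $b$ are still equivalent then, no concept fits. Otherwise let $i$ be least with $a\not\approx_ib$. Some member of the $i$-th list, or its negation, fits and has $O((i+1)\lambda^{2\ell+1})$ subconcepts. Every fitting concept has role depth at least $i$, and hence at least $i+1$ subconcepts.

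*Point 2.* For an $\mathcal{ELI}$ concept $C$, define a vector $h_C\in\mathbb N^{\mathrm{adom}(I)}$. If $C$ is $\top$ or a concept name, then $h_C$ is the indicator vector of $C^I$. Further,
$$h_{C\sqcap D}(d)=h_C(d)\,h_D(d),\qquad h_{\exists R.C}(d)=\sum_{R(d,d')\in I}h_C(d').$$
Then $h_C(d)>0$ if and only if $d\in C^I$, and all entries are at most $n^{\mathrm{tree}(C)}$. Let $U_i$ be the rational span of the vectors $h_C$ with $\mathrm{tree}(C)\le i$. By assumption, the linear form $\psi(h)=h(a)-h(b)$ does not vanish on $U_k$.

For $i=1,\dots,k$, we compute a set $\mathcal B_i$ of at most $n$ concepts, each with at most $i$ nodes, whose vectors span $U_i$. For $i=1$, we select from $\top$ and the concept names in $I$. For $i>1$, we select from the following candidates:

- the members of $\mathcal B_{i-1}$;
- the concepts $\exists R.C$ with $C\in\mathcal B_{i-1}$;
- the concepts $C\sqcap D$ with $C\in\mathcal B_j$ and $D\in\mathcal B_{i-1-j}$ for some $1\le j\le i-2$.

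By linearity and bilinearity, their vectors span $U_i$. Gaussian elimination selects a basis in polynomial time. Some $C\in\mathcal B_k$ then has $\psi(h_C)\ne0$.

We now replace the existential restrictions in $C$ one occurrence at a time, from the leaves upwards. A replaced occurrence is treated like a concept name, so its vector is the indicator vector of its extension. Consider an occurrence $\exists R.D$ such that all restrictions inside $D$ have been replaced. Then $h_D$ is the indicator vector of $D^I$. Hence the vector of this occurrence is the sum of the indicator vectors of $(\ge c\ R.D)$ for $c=1,\dots,n$.

The value $\psi(h_C)$ is linear in the vector of any single occurrence. So for some $c$, replacing the occurrence by $(\ge c\ R.D)$ keeps this value nonzero, and we find such a $c$ by trying all of them. At the end, $h_C$ is the indicator vector of $C^I$ and differs at $a$ and $b$. Thus $C$ or $\neg C$ fits. ∎

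## B Proofs for Section 4

### Proof of Theorem 4

Let $\varphi$ have variables $z_1,\dots,z_n$. By repeating clauses, we may assume that their number is a power of two and at least 2. We construct a weighted database $J$ from gates and rules. The gates are arranged in levels. A rule $(g,t,e,e')$ has the level of $g$, and its inputs lie one level lower.

A *stage* has a single input gate $o_0$ at its lowest level. Its level $\ell$, for $1\le\ell\le n$, has a gate $o_\ell$ and a gate $u_{\ell,p}$ for each clause $p$. The rules of this level are:

- $(o_\ell,t,o_{\ell-1},o_{\ell-1})$ for $t\in\{r,s\}$;
- $(u_{\ell,p},t,u_{\ell-1,p},u_{\ell-1,p})$ for $t\in\{r,s\}$, if $\ell\ge2$;
- $(u_{\ell,p},r,o_{\ell-1},o_{\ell-1})$, if $p$ contains $z_\ell$;
- $(u_{\ell,p},s,o_{\ell-1},o_{\ell-1})$, if $p$ contains $\neg z_\ell$.

The remaining levels of the stage form a complete binary tree with leaves $u_{n,p}$, in which a gate $g$ with children $e,e'$ has the rule $(g,r,e,e')$. The root is the output gate of the stage.

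We stack $\kappa$ stages, identifying the output gate of each with the input gate of the next. Let $g_0$ be the first input gate, and let $g_h$ be the output gate of stage $h$. The concept name $A$ holds only at $g_0^1$. Put $a=g_\kappa^1$ and $b=g_\kappa^0$. Every gate has at most four rules, so the lift has outdegree at most 8.

For a set $X$ of gates of one level and $t\in\{r,s\}$, let
$$\delta_t(X)=\{g\mid\text{there is a rule }(g,t,e,e')\text{ with }e,e'\in X\}.$$
Apply a sequence of these maps to $\{o_0\}$, and read its first $n$ letters as a truth assignment, with $r$ for true and $s$ for false. After $n$ steps, the set contains $u_{n,p}$ if and only if the assignment satisfies $p$. Hence the output gate of a stage can be obtained from its input gate if and only if $\varphi$ is satisfiable.

*Point 1.* Suppose that, among the gate nodes of some level, a concept $C$ holds exactly at the nodes $g^1$ with $g\in X$. In a rule $(g,t,e,e')$ of the next level, $\forall r.C$ then holds at $q_{ij}$ if and only if $i=j=1$ and $e,e'\in X$. So among the gate nodes of the next level, $\exists t.\forall r.C$ holds exactly at the nodes $g^1$ with $g\in\delta_t(X)$.

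Start with $C=A$. In every stage, follow a satisfying assignment for $n$ levels and then use $t=r$. This yields a fitting concept of size $O(\kappa|\varphi|)$.

*Point 2.* Let $\varphi$ be unsatisfiable. A *block* is a gate or the set of four nodes of a rule. *Region $h$* consists of $g_h$ and all blocks of higher level. Point 2 is the case $h=\kappa$ of the following claim.

*Claim.* A concept with fewer than $2^h$ occurrences of $A$ splits no block of region $h$.

*Proof of the Claim.* We use induction on $h$. For every role or inverse role, all nodes of one block have the same weighted number of successors in any given block. The extension of a concept without $A$ is therefore a union of blocks, which settles $h=0$.

Assume the claim for some $h<\kappa$. Call a set of gates *reachable* if it arises from $\{g_h\}$ by a possibly empty sequence of maps $\delta_r,\delta_s$. Its level is determined by the length of that sequence. We identify a set $S$ of nodes with its indicator function. Call $S$ *tame* if, at every level $\ell$ above that of $g_h$, it satisfies (G) and at least one of (R1) and (R2):

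- **(G)** The gates of level $\ell$ that are split by $S$ are contained in one reachable set of level $\ell$.
- **(R1)** There is a reachable set $X$ of level $\ell-1$ with the following property. In each rule $(g,t,e,e')$ of level $\ell$, the value $S(q_{ij})$ is independent of $i$ if $e\notin X$, and independent of $j$ if $e'\notin X$.
- **(R2)** There is a reachable set $Y$ of level $\ell$ with the following property. In each rule $(g,t,e,e')$ of level $\ell$, the value $S(q_{ij})$ depends only on $i\oplus j$, and is constant if $g\notin Y$.

Note that (G) holds trivially at the level of $g_h$. Since $\varphi$ is unsatisfiable, all reachable sets at or above the level of $g_{h+1}$ are empty. So a tame set splits no block of region $h+1$. It remains to show, by structural induction, that $C^J$ is tame whenever $C$ has fewer than $2^{h+1}$ occurrences of $A$.

Concept names, feature comparisons, and $\top$ split no block above $g_h$, so they are tame. Negation preserves tameness. In a conjunction, one conjunct has fewer than $2^h$ occurrences of $A$, and thus splits no block of region $h$. On each such block, the conjunction is either false throughout or equal to the other conjunct. This preserves tameness as well.

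Now let $C=(\bowtie c\ R.D)$, where $S=D^J$ is tame. The truth value of $C$ at a node is a function of its *count*, the weighted number of its $R$-successors in $S$. Fix a level $\ell$ above that of $g_h$. There are four cases in which the count can be nonzero.

1. *Gates of level $\ell$, with $R=t\in\{r,s\}$.* The counts at $g^1$ and $g^0$ differ by the sum of
$$S(q_{00})+S(q_{11})-S(q_{01})-S(q_{10})$$
over the rules $(g,t,e,e')$. Under (R1), a summand vanishes unless $e,e'\in X$, so only gates in $\delta_t(X)$ can be split. Under (R2), only gates in $Y$ can be split. Thus $C^J$ satisfies (G).

2. *Gates of level $\ell$, with $R=r^-$.* The count at $e^i$ is a sum over the rules of level $\ell+1$. A rule contributes $S(q_{i0})+S(q_{i1})$ if $e$ is its first input, and $S(q_{0i})+S(q_{1i})$ if $e$ is its second input. Under (R1) at level $\ell+1$, these terms are independent of $i$ unless $e\in X$. Under (R2), they are always independent of $i$. Thus $C^J$ satisfies (G).

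3. *Rules of level $\ell$, with $R=r$.* The count at $q_{ij}$ is $S(e^i)+S(e'^j)$. So (G) for $S$ at level $\ell-1$ gives (R1) for $C^J$.

4. *Rules of level $\ell$, with $R=t^-$ for $t\in\{r,s\}$.* The count at $q_{ij}$ is $S(g^{1\oplus i\oplus j})$ in a rule $(g,t,e,e')$, and 0 in a rule with the other role name. So (G) for $S$ at level $\ell$ gives (R2) for $C^J$.

In all other cases the count is 0 throughout, and the required condition holds trivially. This proves the claim and the theorem. ∎

### Proof of Theorem 5

*"Only if".* Suppose that we want to learn circuits of size at most $k$ with $q$ inputs. Encode them by strings $w\in\{0,1\}^\lambda$, with $\lambda$ polynomial in $k$ and $q$.

For $x\in\{0,1\}^q$, we can construct in polynomial time a circuit $\Gamma_x$ that, on input $w$, computes the value of circuit $w$ on $x$. We may assume that $\Gamma_x$ consists of a layer of literals followed by $2d$ layers that alternate between AND and OR, starting with AND. We may also assume that $d$ depends only on $k$ and $q$.

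View $\Gamma_x$ as a database with an $r$-edge from every Boolean gate to each of its inputs, and with a concept name $B_{i,j}$ at the literal "$w_i=j$". Then the $\mathcal{ALC}$ concept
$$(\exists r.\forall r.)^d\,\bigsqcup_{i\le\lambda}B_{i,w_i}$$
has polynomial size, and it holds at the output of $\Gamma_x$ if and only if circuit $w$ accepts $x$. We run the concept learner on the examples translated in this way. Its hypothesis can be evaluated on $\Gamma_x$ in polynomial time, and hence converted into a circuit in $x$ with the same error.

*"If".* Fix $\Sigma$, $k$, and $n$. The *$0$-view* of an individual is its set of concept names. Its *$(i+1)$-view* consists of this set and, for each role $R$ over $\Sigma$ available in $\mathcal L$, the multiset of $i$-views of its $R$-successors. If $\mathcal L$ lacks $\mathcal Q$, we use sets instead of multisets.

We encode a view by merging equal subviews and numbering the remaining ones lexicographically, depth by depth. In a database with at most $n$ individuals, there are at most $n$ views of each depth. So for $i\le k$, every $i$-view has a unique code, padded to a length $\lambda$ that is polynomial in $|\Sigma|$, $k$, and $n$. The code of an $(i+1)$-view can be computed in polynomial time from the concept names and the multisets of codes of the successors.

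*Claim.* For each $i\le k$, one can construct in polynomial time a DAG containing $\mathcal L$ concepts $D^i_1,\dots,D^i_\lambda$ with the following property. At every individual of every $\Sigma$-database with at most $n$ individuals, their truth values spell the code of the $i$-view.

*Proof of the Claim.* Any polynomial-time computation on the truth values of given concepts can be expressed as a Boolean circuit, and hence with polynomially many additional subconcepts. This settles $i=0$.

For the step, read codes as numbers below $2^\lambda$. For each $p$ among the first $n\lambda$ primes and each $0\le z<p$, build a concept $Q_{p,z}$ stating that the code of the $i$-view is congruent to $z$ modulo $p$. For each role $R$, form the concepts
$$\exists R.Q_{p,z},\qquad\exists R.(Q_{p,z}\sqcap D^i_j),\qquad\exists R.(Q_{p,z}\sqcap\neg D^i_j)\qquad(j\le\lambda).$$
If $\mathcal L$ has $\mathcal Q$, also form $(\ge c\ R.Q_{p,z})$ for $c\le n$. The truth values of these concepts reveal whether exactly one code occurs among the $R$-successors that satisfy $Q_{p,z}$. If so, they reveal that code and, where needed, its multiplicity.

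Every code $x$ of an $R$-successor is revealed in this way. Indeed, the product of the differences between $x$ and the other such codes is nonzero and has absolute value below $2^{n\lambda}$. It thus has fewer than $n\lambda$ prime divisors, and one of our primes separates $x$ from all the other codes.

The code of the $(i+1)$-view is therefore computable in polynomial time from the truth values above and the concept names. Each round adds a number of subconcepts bounded by one fixed polynomial. This proves the claim.

A target concept of size at most $k$ has role depth at most $k$. It can be evaluated bottom-up on the code of the $k$-view in polynomial time. The label of an example is thus computed by a circuit of polynomial size from the truth values of $D^k_1,\dots,D^k_\lambda$.

We run the circuit learner on these truth values and substitute $D^k_j$ for the $j$-th input of its hypothesis. The result is an $\mathcal L$ concept in DAG representation that has the same error. ∎
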